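# Fast-Forwarding Joint MDPs: Sampling All Counterfactual Returns in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint Markov decision process (JMDP) assigns to each state a random vector of returns, with one coordinate per action. Bellman recursions for the law of this vector use tables that are exponentially large in the number of actions. Coupled rollouts avoid these tables, but their length grows with the effective horizon $H=1/(1-\gamma)$. We ask whether one of these two costs must be paid, and show that both can be avoided. Under the one-step coupling regime, we sample the joint return vector in time polynomial in the size of the marginal model, in $1/\epsilon$ and in $\log H$. Every linear combination of returns, including every action gap, is reproduced to within $\epsilon$ times its own standard deviation, plus an exponentially small term. The main tool is an exact sampler for the first meeting among many Markov chains that uses only two-chain tables. For mixed moments, logarithmic dependence on $1/\epsilon$ is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$. As a by-product, we obtain a fully polynomial randomized approximation scheme for the expected coalescence time of any finite Markov chain.

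## 1 Introduction

Kaya et al. (2026a) introduced JMDPs to describe what several actions would yield under the same exogenous randomness. For a policy $\pi$ and a state $s$, their central random variable (RV) is the joint return vector
$$Z^\pi(s)=\big(Z^\pi(s,a)\big)_{a\in\mathcal A}.$$
Each coordinate is the return of one counterfactual branch. In their *one-step coupling regime*, branches at the same state read a common outcome table, and branches at different states move independently. Several natural quantities involve all $N=|\mathcal A|$ branches:

1. the probability that a given action turns out best;
2. the hindsight regret $\mathbb E[\max_{\tilde a}Z^\pi(s,\tilde a)-Z^\pi(s,a)]$;
3. mixed moments such as $\mathbb E\prod_a Z^\pi(s,a)$.

**Two exponential costs.** Ordinary policy evaluation solves a linear system, so it takes polynomial time even when $\gamma$ is written in binary and $H$ is exponentially large. The available methods for $n$ coupled branches lack this property. Dynamic programming (DP) runs over $(\mathcal S\times\mathcal A)^n$, and a coupled rollout runs for about $H$ steps. We therefore ask: *is joint policy evaluation a polynomial-time problem, as ordinary policy evaluation is?*

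For inverse-polynomial accuracy, the answer is yes. The table compares the costs of estimating an $n$th-order mixed moment to within $\epsilon$ times its range.

| Method | Cost in $n$ | Cost in $H$ | Cost in $1/\epsilon$ |
|---|---|---|---|
| Joint Bellman equations, solved directly | exponential | polylogarithmic | polylogarithmic |
| Coupled rollouts | polynomial | nearly linear | polynomial |
| This paper | polynomial | polylogarithmic | polynomial |

**Contribution and scope.**

- We sample *exactly* the first meeting among $k$ independent trajectories of length $T$, together with their positions at that time. The sampler makes $O(k^2\log T)$ recursive calls in expectation (Theorem 4.6). It needs no mixing, reversibility or aperiodicity assumption.
- We use it to sample the joint return vector in polynomial time, with error measured against the standard deviation of each linear combination (Theorem 5.1). This yields estimators for the three quantities above, the first up to near-ties.
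- We show that high-precision evaluation of mixed moments is NP-hard, so the last entry of the table cannot be made polylogarithmic unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Proposition 5.3).
- **Scope.** The policy is fixed and the marginal MDP is known. Our polynomials have high degree. The results concern complexity, and we report no experiments.

## 2 Related Works

**JMDPs.** The JIPE-$n$ algorithm of Kaya et al. (2026a) iterates a contraction on moment tables indexed by $(\mathcal S\times\mathcal A)^n$. Kaya et al. (2026b) treat full joint laws and control. Their operator stores one law for each element of $(\mathcal S\times\mathcal A)^N$. We study the same process, but tabulate information about at most two branches.

**Distributional policy evaluation.** Moments of a single return solve linear equations (Sobel, 1982). Rowland et al. (2024) compute categorical fixed points by linear algebra, with guarantees that use polynomially many atoms in $H$. Wiltzer et al. (2024) give a randomized DP method for vector returns with polynomial dependence on the dimension. Applied to a JMDP, its state space would be $(\mathcal S\times\mathcal A)^n$, and its number of sweeps would still grow with $H$.

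**Sampling and rounding techniques.** Our construction borrows several ideas.

- Revealing a long walk only at selected times is the subject of Biswas et al. (2022).
- Our single-trajectory tables are the inside probabilities of Baker (1979).
- Sampling from a union through its union bound is due to Karp et al. (1989).
- Discarding surplus candidate events is thinning (Lewis and Shedler, 1979). Huber (2006) performs rejection against upper bounds that are compatible with a recursion.
- Stochastic rounding underlies the categorical projection (Bellemare et al., 2023). Its martingale analysis on summation trees appears in Hallman and Ipsen (2023).

**Coalescing random walks.** Under a deterministic policy, the branches form coalescing random walks after their first step. Their coalescence time has been bounded in terms of hitting, meeting and mixing times (Oliveira, 2012; Kanade et al., 2019). Its asymptotics are known under mean-field conditions (Oliveira, 2013). We know of no earlier polynomial-time $(1\pm\epsilon)$-approximation for general chains, where this time can be exponential.

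Overall, two ingredients appear to be new. One is a thinning of the union bound that remains consistent when a time interval is halved. The other is a polynomial-size summary of a trajectory segment that retains its return at the scale of its fluctuations.

## 3 Preliminaries

Write $\mathcal X=\mathcal S\times\mathcal A$, and fix a stationary policy $\pi$, possibly randomized.

**Definition 3.1 (JMDP; Kaya et al., 2026a).** A JMDP consists of finite sets $\mathcal S$ and $\mathcal A$, a discount $\gamma\in(0,1)$, and a law $\mathcal J(\cdot\mid s)$ on outcome tables for each state $s$. A table lists a reward in $[0,1]$ and a successor state for every action. The law of the entry for action $a$ is $\mathcal J_1(\cdot\mid s,a)$.

**Definition 3.2 (Branch process).** Draw an independent table for every time $t$ and state $s$. Denote its entry for $x=(s,a)$ by $(R_t(x),S'_t(x))$. Given the tables, draw $A'_t(x)\sim\pi(\cdot\mid S'_t(x))$ independently over $(t,x)$. For starting pairs $x_1,\dots,x_n$, set
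$$X^i_0=x_i,\qquad X^i_{t+1}=\big(S'_t(X^i_t),A'_t(X^i_t)\big),\qquad Z_i=\sum_{t\ge0}\gamma^tR_t(X^i_t).$$

Starting from the pairs $(s,a)$, $a\in\mathcal A$, gives $Z=Z^\pi(s)$. Branches that hold the same state–action pair form a *group*. They share their action draws, so groups never split. This is the convention of the second-order operator in Kaya et al. (2026a) and of Kaya et al. (2026b, Section 4). We use it at every order, since it makes the diagonal moments equal to the moments of a single return.

**Assumption 3.3 (Input).** The discount, the policy and the finitely supported marginals $\mathcal J_1$ are listed as rational numbers in binary, using $B$ bits in total. The coupling is available through an oracle that draws a table from $\mathcal J(\cdot\mid s)$.

In particular, $\log H=O(B)$. The means $\mu^\pi(x)=\mathbb E Z^\pi(x)$ can be computed exactly in polynomial time. Define the temporal-difference errors
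$$d^i_t=R_t(X^i_t)+\gamma\mu^\pi(X^i_{t+1})-\mu^\pi(X^i_t).$$
These are martingale differences for the history of the branch process, and $|d^i_t|\le H$. Telescoping and orthogonality give, for every $c\in\mathbb R^n$,
$$Z_i=\mu^\pi(x_i)+\sum_{t\ge0}\gamma^td^i_t,\qquad \operatorname{var}\langle c,Z\rangle=\mathbb E\sum_{t\ge0}\gamma^{2t}\langle c,d_t\rangle^2. \tag{1}$$

## 4 Free flights and first meetings

Different groups interact only when they share a state. We first show that this happens few times, and then show how to jump from one interaction to the next. All proofs appear in Appendix A.

Call $(t,s)$, with $t\ge1$, a *contact* if two branches with $X^i_{t-1}\ne X^j_{t-1}$ are both in state $s$ at time $t$.

**Lemma 4.1.** *The total number of contacts is stochastically dominated by a sum of $n-1$ independent geometric RVs of mean $N$.*

**Definition 4.2 (Flight).** A flight consists of $k$ independent trajectories of the marginal MDP under $\pi$, each of length $T=2^L$, from given starting pairs. Its *meeting time* $\tau$ is the first $t\in\{0,\dots,T-1\}$ at which two trajectories have the same state. If there is no such time, $\tau=T$.

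We need to sample $\tau$, the positions at time $\tau$, and the returns collected before then. Two examples show what makes this difficult.

**Example 1.** Three trajectories jump independently according to a common distribution. For both $(\frac12,\frac12,0)$ and $(\frac23,\frac16,\frac16)$, each pair meets with probability $\frac12$. Yet some pair meets with probability $1$ in the first case and $\frac89$ in the second. Pairwise meeting probabilities only bound the probability we need.

**Example 2.** Two branches occupy different absorbing states with $\mathrm{Bernoulli}(\frac12)$ rewards. For large $H$, both returns are near $H/2$, while their gap has standard deviation about $\sqrt H/2$. A uniform grid on $[0,H]$ needs order $\sqrt H$ points to resolve this gap.

### 4.1 Floating-point labels

To address Example 2, we sum the errors $d_t$ along a binary tree in low-precision floating point. Let $h=\lceil\log_2H\rceil$, let $\eta,\zeta\le1$ be powers of two, and put
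$$\mathbb F=\{j2^e:\ j,e\in\mathbb Z,\ |j|\le1/\eta,\ \zeta\le2^e\le2^{h+L}\}.$$
Let $\mathrm{rd}(y)$ round $y$ at random to one of its two neighbors in $\mathbb F$, with mean $y$. Points of $\mathbb F$ are left unchanged. Every rounding uses fresh randomness.

**Definition 4.3 (Labels).** A *block* of level $\ell$ is an interval $J=[t_J,t_J+2^\ell)\subseteq[0,T)$ with $t_J$ divisible by $2^\ell$. For one trajectory, define
$$y_{\{t\}}=\mathrm{rd}(d_t),\qquad y_J=\mathrm{rd}\big(y_{J'}+\gamma^{2^{\ell-1}}y_{J''}\big),$$
where $J'$ and $J''$ are the left and right halves of $J$. The *label* of $J$ is
$$(X_{t_J},\,y_J,\,X_{t_J+2^\ell})\in\Lambda:=\mathcal X\times\mathbb F\times\mathcal X.$$

Let $p_0(x,y,x')$ be the probability that one step from $x$ has label $(x,y,x')$. Let $\rho_\ell(\lambda\mid\lambda',\lambda'')$ be the probability that halves labeled $\lambda',\lambda''$ produce the label $\lambda$. It is zero unless all endpoints match. Define
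$$p_\ell(\lambda)=\sum_{\lambda',\lambda''}p_{\ell-1}(\lambda')p_{\ell-1}(\lambda'')\rho_\ell(\lambda\mid\lambda',\lambda''),$$
$$b_\ell(\lambda',\lambda''\mid\lambda)=\frac{p_{\ell-1}(\lambda')p_{\ell-1}(\lambda'')\rho_\ell(\lambda\mid\lambda',\lambda'')}{p_\ell(\lambda)}. \tag{2}$$
Labels with $p_\ell(\lambda)=0$ are omitted at level $\ell$.

**Lemma 4.4.**

*(i) Labels of level $\ell$ satisfy $|y_J|\le2^{h+\ell}$. For $|y|\le2^{h+L}$, we have $\operatorname{var}\mathrm{rd}(y)\le\eta^2y^2+\zeta^2$.*

*(ii) The labels of a trajectory from $x$ can be generated top-down. Draw the root label from $p_L(x,\cdot,\cdot)$, and then split each label of level $\ell\geq1$ independently according to $b_\ell$.*

### 4.2 Thinning the union bound

Write $\alpha\oplus\alpha'=\alpha+\alpha'-\alpha\alpha'$. Let $q_\ell(\lambda_1,\lambda_2)$ be the probability that two independent trajectories meet during a block of level $\ell$, given their labels on it. Thus $q_0$ indicates whether the two labels begin at the same state. By Lemma 4.4(ii),
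$$q_\ell(\lambda_1,\lambda_2)=\sum b_\ell(\lambda_1',\lambda_1''\mid\lambda_1)\,b_\ell(\lambda_2',\lambda_2''\mid\lambda_2)\,\big[q_{\ell-1}(\lambda_1',\lambda_2')\oplus q_{\ell-1}(\lambda_1'',\lambda_2'')\big], \tag{3}$$
where the sum is over the four half-labels. Given $p_0$ and the kernels $\rho_\ell$, the tables (2) and (3) take $O(L|\Lambda|^6)$ arithmetic operations.

For a vector $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ of labels, set
$$u_\ell(\boldsymbol\lambda)=\sum_{i<j}q_\ell(\lambda_i,\lambda_j),\qquad w_\ell(\boldsymbol\lambda)=\phi\big(u_\ell(\boldsymbol\lambda)\big),\qquad\phi(u)=1-(1-u)_+^2.$$
We will inspect a block with probability $w_\ell(\boldsymbol\lambda)$. This is at least the probability that the block contains a meeting, and at most $k^2$ times that probability. For a recursive search to work, a half must be inspected only if its parent is. The next lemma makes this possible.

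Fix $\ell\ge1$ and $\boldsymbol\lambda$, and let $v=\min\{u_\ell(\boldsymbol\lambda),1\}$. For a split $z=(\boldsymbol\lambda',\boldsymbol\lambda'')$, define
$$b(z)=\prod_ib_\ell(\lambda_i',\lambda_i''\mid\lambda_i),\qquad U(z)=\sum_{i<j}\big[q_{\ell-1}(\lambda_i',\lambda_j')\oplus q_{\ell-1}(\lambda_i'',\lambda_j'')\big],$$
$$W(z)=v^2+2(1-v)U(z).$$

**Lemma 4.5.** *We have*
$$w_{\ell-1}(\boldsymbol\lambda')\oplus w_{\ell-1}(\boldsymbol\lambda'')\le W(z)\ \text{ for every }z,\qquad\sum_zb(z)W(z)=w_\ell(\boldsymbol\lambda).$$
*If $w_\ell(\boldsymbol\lambda)>0$, the law $bW/w_\ell(\boldsymbol\lambda)$ can be sampled in $O(k^2+k|\Lambda|^2+|\Lambda|^4)$ operations.*

If a block contains a meeting, its *record* is the ordered list of maximal sub-blocks that precede the first meeting, with their levels and label vectors. Otherwise its record is the symbol $\bot$.

**Algorithm 1: $\mathrm{Search}(\ell,\boldsymbol\lambda)$, for $w_\ell(\boldsymbol\lambda)>0$.**

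1. If $\ell=0$, return the empty list.
2. Draw $z=(\boldsymbol\lambda',\boldsymbol\lambda'')$ from $bW/w_\ell(\boldsymbol\lambda)$. Put $w'=w_{\ell-1}(\boldsymbol\lambda')$ and $w''=w_{\ell-1}(\boldsymbol\lambda'')$.
3. Flag both halves, only the left half, or only the right half, with respective probabilities
$$\frac{w'w''}{W(z)},\qquad\frac{w'(1-w'')}{W(z)},\qquad\frac{(1-w')w''}{W(z)}.$$
With the remaining probability, flag neither.
4. If the left half is flagged, call $\mathrm{Search}(\ell-1,\boldsymbol\lambda')$. If this returns a list, return that list.
5. If the right half is flagged, call $\mathrm{Search}(\ell-1,\boldsymbol\lambda'')$. If this returns a list, prepend $(\ell-1,\boldsymbol\lambda')$ and return the result.
6. Return $\bot$.

To sample a flight, draw the $k$ root labels $\boldsymbol\lambda$ independently as in Lemma 4.4(ii). Call $\mathrm{Search}(L,\boldsymbol\lambda)$ with probability $w_L(\boldsymbol\lambda)$. If a list is returned, output it. Otherwise output the single block $(L,\boldsymbol\lambda)$.

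**Theorem 4.6.** *The output has exactly the law of the list of maximal blocks of $[0,\tau)$, with their label vectors, in a flight. At each level, the number of calls to $\mathrm{Search}$ is stochastically dominated by a geometric RV of mean $k^2$. In particular, the expected total number of calls is at most $(L+1)k^2$.*

The lengths of the listed blocks add up to $\tau$, and the last label vector gives the positions at time $\tau$. An empty list means $\tau=0$.

## 5 Joint fast-forward policy evaluation

Fix $\epsilon,\delta\in(0,1)$. Let $T=2^L$ be the smallest power of two, and $\eta,\zeta$ the largest powers of two, such that
$$T\ge H\ln\frac{4H}{\delta},\qquad\eta\le\frac{\epsilon}{\sqrt{2(L+1)}},\qquad\zeta\le\frac{\delta}{12\sqrt T}. \tag{4}$$
Then $L=O(\log(2H/\delta))$ and $|\Lambda|=O\big(|\mathcal X|^2\epsilon^{-1}\log^{3/2}(2H/\delta)\big)$.

**Algorithm 2: Joint fast-forwarding (JFF).** Set $t=0$ and $\hat Z_i=\mu^\pi(x_i)$. While $t<T$, perform the following *round*.

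1. Sample a flight with one trajectory per current group. For each branch $i$, in group $g$ say, add $\gamma^t\sum_J\gamma^{t_J}y_J^g$ to $\hat Z_i$, summing over the returned blocks. Move the groups to their positions at time $\tau$ of the flight, and increase $t$ by $\tau$.
2. Simulate one step of the branch process. Query the table oracle only at states where two different actions are in use, and use the marginals elsewhere. Add $\gamma^td^i_t$ to each $\hat Z_i$, and increase $t$ by one.

**Theorem 5.1.** *Under Assumption 3.3, JFF can be implemented with $\mathrm{poly}(B,n,1/\epsilon,\log(1/\delta))$ bit operations and an expected $O(nN)$ table queries. Its output $\hat Z$ can be coupled with the true return vector $Z$ so that*
$$\big\|\langle c,\hat Z-Z\rangle\big\|_{L^2}\le\epsilon\,\operatorname{sd}\langle c,Z\rangle+\delta\|c\|_1\qquad\text{for every }c\in\mathbb R^n. \tag{5}$$

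One coupling serves all $c$. If shared randomness makes a gap much less variable than the two returns, the error in that gap shrinks accordingly. Appendix A proves the theorem in exact arithmetic, and Appendix B accounts for finite precision.

### 5.1 Mixed moments and gap criteria

Fix $s$ and $a$. For $\tilde a\ne a$, write $G_{\tilde a}=Z^\pi(s,a)-Z^\pi(s,\tilde a)$ and $\theta_{\tilde a}=\epsilon\operatorname{sd}(G_{\tilde a})+\delta$.

**Corollary 5.2.** *Each of the following can be computed in time $\mathrm{poly}(B,n,1/\epsilon,\log(1/\delta))$, with success probability at least $2/3$:*

*(i) any mixed moment $\mathbb E\prod_{i=1}^nZ^\pi(x_i)$, to within $\epsilon H^n$;*

*(ii) the hindsight regret of $a$, to within $\max_{\tilde a}\theta_{\tilde a}$;*

*(iii) an estimate $\hat p$ of the probability that $a$ is best, satisfying*
$$\mathbb P(G_{\tilde a}>\theta_{\tilde a}\ \forall\tilde a\ne a)-\epsilon\ \le\ \hat p\ \le\ \mathbb P(G_{\tilde a}>-\theta_{\tilde a}\ \forall\tilde a\ne a)+\epsilon.$$

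### 5.2 A limit on precision

JIPE-$n$ converges geometrically. That dependence on accuracy cannot be combined with polynomial dependence on the order.

**Proposition 5.3.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm estimates $\mathbb E\prod_aZ^\pi(s,a)$ to within $\epsilon H^N$ in time $\mathrm{poly}(B,\log(1/\epsilon))$. This holds even for $\gamma=1/2$, a deterministic policy and explicitly listed tables.*

### 5.3 Connection to coalescing random walks

Start one walker at every state of a finite Markov chain $P$. The walkers move simultaneously and independently, and merge when they share a state. Let $\tau_{\rm coal}$ be the first time at which one walker remains. By the usual duality, it has the law of the consensus time of the synchronous voter model with distinct initial opinions.

**Corollary 5.4.** *Let $P$ be any rational stochastic matrix. One can decide in polynomial time whether $\mathbb E\tau_{\rm coal}$ is finite. If it is, one can estimate it within a factor $1\pm\epsilon$, with probability at least $2/3$, in time polynomial in $1/\epsilon$ and the bit length of $P$.*

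## 6 Conclusion

Under the one-step coupling regime, the joint return vector can be approximately sampled in polynomial time, with polylogarithmic dependence on the horizon. Distinct groups interact only $O(nN)$ times in expectation. Two-branch tables locate these interactions exactly, and floating-point labels carry the returns between them.

Two questions remain open. First, our sampler resolves a gap to a small fraction of its standard deviation, so it does not decide closer ties. Proposition 5.3 does not rule out a sampler with finer resolution. Second, our argument uses independence across states, and does not cover a disturbance shared by branches at different states.

## Appendix A: Proofs

### Proof of Lemma 4.1

At each step, reveal the tables first. Then reveal the action draws of the groups, one successor state at a time. At a contact $(t,s)$, at least two different groups draw independent actions from $\pi(\cdot\mid s)$. Given everything revealed earlier, two such draws agree with probability $\sum_a\pi(a\mid s)^2\ge1/N$.

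Each agreement permanently lowers the number of groups. After at most $n-1$ agreements, one group remains and no further contact is possible. ∎

### Proof of Lemma 4.4

(i) The numbers $\pm2^{h+\ell}$ belong to $\mathbb F$, so rounding preserves the interval between them. Since $|d_t|\le2^h$, the bound on $y_J$ follows by induction.

Given $y$, take the smallest $e$ with $2^e\ge\zeta$ and $|y|\le2^e/\eta$. The neighbors of $y$ in $\mathbb F$ are at most $2^e$ apart, and $2^e\le\max\{\zeta,2\eta|y|\}$. The variance of $\mathrm{rd}(y)$ is at most one quarter of the squared distance between the neighbors, which gives the claim.

(ii) Given the starting pair, a labeled tree with matching endpoints has probability
$$\prod_{\text{leaves}}p_0(\lambda)\prod_{\text{internal nodes}}\rho_\ell(\lambda\mid\lambda',\lambda'').$$
Substitute for $\rho_\ell$ using (2). At every node other than the root, the factor $p_\ell$ appears once in the numerator and once in the denominator. What remains is $p_L(\lambda_{\rm root})\prod b_\ell(\lambda',\lambda''\mid\lambda)$, which is the top-down law. ∎

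### Proof of Lemma 4.5

Write $u'=u_{\ell-1}(\boldsymbol\lambda')=\sum q'_{ij}$ and $u''=u_{\ell-1}(\boldsymbol\lambda'')=\sum q''_{ij}$, with sums over $i<j$. Then $U=U(z)$ satisfies
$$U\ge\max\{u',u''\},\qquad U=u'+u''-\sum q'_{ij}q''_{ij}\ge u'+u''-u'u''.$$
It follows that $(1-u')_+(1-u'')_+\ge(1-U)_+$. Indeed, this is trivial if $U\ge1$. Otherwise $u',u''<1$, and it is the second inequality above. Hence
$$\phi(u')\oplus\phi(u'')=1-\big[(1-u')_+(1-u'')_+\big]^2\le\phi(U).$$
The function $\phi$ is concave, and its tangent at $v\in[0,1]$ is $U\mapsto v^2+2(1-v)U$. Thus $\phi(U)\le W(z)$.

Put $u=u_\ell(\boldsymbol\lambda)$ and $w=w_\ell(\boldsymbol\lambda)$. By (3), $\sum_zb(z)U(z)=u$. Since $(1-v)u=(1-v)v$,
$$\sum_zb(z)W(z)=v^2+2(1-v)v=\phi(u)=w.$$

Finally, $bW/w$ is the following mixture.

- With probability $v^2/w$, split all $k$ labels independently using $b_\ell$.
- With probability $2(1-v)q_\ell(\lambda_i,\lambda_j)/w$, select the pair $i<j$. Draw its four half-labels in proportion to the summands of (3), and split the other labels independently using $b_\ell$.

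This gives the stated cost. ∎

### Proof of Theorem 4.6

**Correctness.** Let $\mathbb P_{\ell,\boldsymbol\lambda}$ be the law of the record of $k$ independent top-down trees of level $\ell$ with root labels $\boldsymbol\lambda$. We claim that, for every list $o$,
$$w_\ell(\boldsymbol\lambda)\,\mathbb P\big(\mathrm{Search}(\ell,\boldsymbol\lambda)=o\big)=\mathbb P_{\ell,\boldsymbol\lambda}(o). \tag{6}$$
When $w_\ell(\boldsymbol\lambda)=0$, we read the left side as zero. The right side is then zero by the union bound.

Equivalently, (6) says that the following procedure produces a record with the correct law: call $\mathrm{Search}$ with probability $w_\ell(\boldsymbol\lambda)$, and otherwise report $\bot$.

At level $0$, $u_0$ is the number of pairs that share a state. Thus $w_0$ is the indicator of a meeting, and (6) holds.

Let $\ell\ge1$. The probabilities in step 3 are valid by Lemma 4.5. Let $F_z$ be the law of two independent flags with probabilities $w'$ and $w''$. For each flag pattern $f$ other than "neither", steps 2 and 3 give
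$$w_\ell(\boldsymbol\lambda)\,\mathbb P(z,f)=b(z)W(z)\,\frac{F_z(f)}{W(z)}=b(z)F_z(f).$$
The pattern "neither" never produces a list. Therefore the left side of (6) is the probability of $o$ in the following experiment: draw $z\sim b$, draw $f\sim F_z$, and perform steps 4–6.

By induction, given $z$, this experiment draws the record of the left half with its correct law. If that record is $\bot$, it independently draws the record of the right half with its correct law, and prepends the left half when the result is a list. By Lemma 4.4(ii), the record of the whole block arises in exactly this way. This proves (6). Applying it at the root proves the first assertion.

**Cost.** A meeting is at least as likely as the meeting of any one pair, and $\phi(u)\le2u$. By (6), every call returns a list with conditional probability at least
$$\frac{\max_{i<j}q_\ell(\lambda_i,\lambda_j)}{w_\ell(\boldsymbol\lambda)}\ge\frac{u_\ell(\boldsymbol\lambda)/\binom k2}{2u_\ell(\boldsymbol\lambda)}\ge\frac1{k^2},$$
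given everything that happened before the call. Calls at one level occur one after another. Once any call returns a list, all its ancestors return and no further call is made. This gives the geometric bound at each level. ∎

### Proof of Theorem 5.1 in exact arithmetic

We prove (5) with $\delta/2$ in place of $\delta$.

**Coupling.** Run the true branch process and divide it into rounds as JFF does. Each round begins at a stopping time $t_0$. Before time $t_0+\tau$, the groups are in different states, so they read independent tables and draw independent actions. The process on $[t_0,t_0+\tau]$ therefore has the law of a flight stopped at $\tau$.

Label the blocks contained in this stopped flight, using fresh rounding randomness, and form $\hat Z$ as in JFF. By Theorem 4.6 and induction over rounds, $\hat Z$ has the law of the algorithm's output. The final time $t_{\rm end}$ lies in $[T,2T]$.

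**Number of rounds and queries.** A round with $\tau=T$ is the last one. In any other round, two groups share a state at time $t_0+\tau$. Unless that time is $0$, they held different pairs one step earlier. For $\tau\ge1$ this follows from the definition of $\tau$, and for $\tau=0$ it holds because groups never split. So that time carries a contact.

Different rounds give different times. Hence the number of rounds is at most the number of contacts plus two. Oracle queries occur only at time $0$ or at contacts. By Lemma 4.1, both counts have mean $O(nN)$. Lemma 4.5 and Theorem 4.6 then bound the expected number of operations by a polynomial.

**Rounding error in one block.** From now on, index blocks by absolute time. For a block $J$ inside a stopped flight, and a group $g$, put
$$D_J^g=\sum_{t\in J}\gamma^td_t^g,\qquad e_J^g=\gamma^{t_J}y_J^g-D_J^g.$$
Condition on the entire branch process, so that only the rounding is random, and suppress $g$. The number rounded at $J$, multiplied by $\gamma^{t_J}$, equals $D_J+e_{J'}+e_{J''}$. By induction, all errors $e_J$ have mean zero. Errors belonging to disjoint blocks or to different groups are independent.

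Let $V_J$ be the conditional variance of $e_J$. Lemma 4.4(i) gives
$$V_J\le(1+\eta^2)(V_{J'}+V_{J''})+\eta^2D_J^2+\zeta^2,$$
where the first term is absent at leaves. By (4), $(1+\eta^2)^L\le2$. Unrolling over all sub-blocks $I$ of $J$ yields
$$V_J\le2\sum_{I\subseteq J}\big(\eta^2D_I^2+\zeta^2\big). \tag{7}$$

**Summing over blocks.** In each round, let $c_g=\sum_{i\in g}c_i$. By (1),
$$\langle c,\hat Z-Z\rangle=E_1-E_2,\qquad E_1=\sum_{\text{rounds}}\sum_gc_g\sum_{J\text{ maximal}}e_J^g,\qquad E_2=\sum_{t\ge t_{\rm end}}\gamma^t\langle c,d_t\rangle.$$
Conditional independence and (7) give
$$\mathbb EE_1^2\le2\,\mathbb E\sum_{\text{rounds}}\sum_gc_g^2\sum_{I\subseteq[t_0,t_0+\tau)}\big(\eta^2(D_I^g)^2+\zeta^2\big). \tag{8}$$

Fix a round, and let $\mathbb E_0$ denote expectation given the history at its start. The indicator $\chi_t=\mathbf 1\{t_0\le t<t_0+\tau\}$ is determined by the positions up to time $t$. Thus the $\chi_td_t^g$ are martingale differences. Every block $I$ occurring in (8) has $D_I^g=\sum_{t\in I}\gamma^t\chi_td_t^g$.

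At each level, enlarge the sum in (8) to all blocks of $[t_0,t_0+T)$, using these stopped increments. Orthogonality of martingale differences at each of the $L+1$ levels gives
$$\mathbb E_0\sum_{I\subseteq[t_0,t_0+\tau)}(D_I^g)^2\le(L+1)\,\mathbb E_0\sum_t\gamma^{2t}\chi_t(d_t^g)^2.$$
When $\chi_t=1$, the errors $d_t^g$ of different groups are independent and centered given the history at time $t$. Consequently,
$$\mathbb E_0\sum_gc_g^2\chi_t(d_t^g)^2=\mathbb E_0\,\chi_t\langle c,d_t\rangle^2.$$

The stopped flights occupy disjoint time intervals of total length at most $2T$. They therefore contain at most $4T$ blocks. Also, $\sum_gc_g^2\le\|c\|_1^2$. Combining these facts with (1), (4) and (8), we obtain
$$\mathbb EE_1^2\le2(L+1)\eta^2\operatorname{var}\langle c,Z\rangle+8T\zeta^2\|c\|_1^2\le\epsilon^2\operatorname{var}\langle c,Z\rangle+\frac{\delta^2}{16}\|c\|_1^2.$$

**Truncation.** The sum $\sum_{t\ge t_{\rm end}}\gamma^td_t^i$ equals $\gamma^{t_{\rm end}}$ times the difference between a return and its conditional mean. Both lie in $[0,H]$. Thus
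$$|E_2|\le\gamma^TH\|c\|_1\le\delta\|c\|_1/4.$$
The triangle inequality in $L^2$ finishes the proof. ∎

### Proof of Corollary 5.2

(i) Run JFF with both accuracy parameters equal to $\epsilon/(4n)$, and clip its output to $[0,H]^n$. Clipping does not increase any coordinate error. Since $\operatorname{sd}(Z_i)\le H$ and $H\ge1$,
$$\mathbb E\Big|\prod_i\hat Z_i-\prod_iZ_i\Big|\le H^{n-1}\sum_i\mathbb E|\hat Z_i-Z_i|\le\epsilon H^n/2.$$
Average $O(\epsilon^{-2})$ independent products and apply Hoeffding's inequality.

For (ii) and (iii), run JFF with parameters $(\alpha\epsilon,\alpha\delta/2)$, where $\alpha$ is chosen below. Then $\|\hat G_{\tilde a}-G_{\tilde a}\|_{L^2}\le\alpha\theta_{\tilde a}$.

(ii) Let $\theta=\max_{\tilde a}\theta_{\tilde a}$ and $\Gamma=\max\{0,\max_{\tilde a}(-G_{\tilde a})\}$. The regret is $\mathbb E\Gamma$. The RV $\Gamma$ is a $1$-Lipschitz function of the gap vector in the Euclidean norm, so
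$$\|\hat\Gamma-\Gamma\|_{L^2}\le\sqrt N\alpha\theta,\qquad\operatorname{sd}(\Gamma)\le\sqrt N\theta/\epsilon.$$
Take $\alpha=1/(4N)$ and average $\lceil16N/\epsilon^2\rceil$ samples. The root-mean-square error is at most $\theta/2$, and Chebyshev's inequality applies.

(iii) Take $\alpha=\epsilon/(2N)$. By Chebyshev's inequality and a union bound, $|\hat G_{\tilde a}-G_{\tilde a}|\le\theta_{\tilde a}$ for all $\tilde a$, except with probability at most $N\alpha^2\le\epsilon/2$. So $\mathbb P(\hat G_{\tilde a}>0\ \forall\tilde a\neq a)$ satisfies the claimed bounds with $\epsilon/2$ as the additive term. Estimate this probability to within $\epsilon/2$ from $O(\epsilon^{-2})$ samples. ∎

### Proof of Proposition 5.3

Given sets $C_1,\dots,C_m$ with union $\{1,\dots,N\}$ and an integer $k\le m$, it is NP-complete to decide whether at most $k$ of the sets cover the union (Karp, 1972). Build a JMDP with $\gamma=1/2$ and actions $1,\dots,N$, as follows.

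- From the initial state $s$, action $a$ leads to a state $s_a$. At all other states, all actions have the same outcome.
- From $s_a$, the successor is uniform among the states $s'_j$ with $a\in C_j$.
- State $s'_j$ pays a $\mathrm{Bernoulli}(\nu)$ reward, where $\nu=m^{-N}/4$, and leads to an absorbing state.
- All other rewards are zero.

Let $K$ be the number of distinct states $s'_j$ reached by the $N$ branches. Branches at the same state share their reward, and rewards at different states are independent. Therefore
$$M:=4^N\,\mathbb E\prod_aZ^\pi(s,a)=\mathbb E\,\nu^K.$$
The sets reached always form a cover. If no cover of size at most $k$ exists, then $M\le\nu^{k+1}$. If one exists, then $K\le k$ with probability at least $m^{-N}$, and $M\ge m^{-N}\nu^k=4\nu^{k+1}$.

Since $H=2$, the accuracy $\epsilon=8^{-N}\nu^{k+1}$ determines $M$ to within $\nu^{k+1}$, which separates the two cases. Moreover, $\log(1/\epsilon)$ is polynomial in the size of the instance. ∎

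### Proof of Corollary 5.4

Let $P$ have $m\ge2$ states and smallest positive entry $p_{\min}$. The walkers form the branch process of a JMDP with one action, zero rewards and, say, $\gamma=1/2$. Reachability in the two-walker chain decides whether every pair can meet. If some pair cannot, then $\tau_{\rm coal}=\infty$.

Otherwise, any two walkers meet within $m^2$ steps with probability at least $p_{\min}^{2m^2}$. Hence $\mathbb P(\tau_{\rm coal}\le m^3)\ge p_{\min}^{2m^3}$. Adding walkers at all unoccupied states at time $t$, driven by the same tables, cannot hasten coalescence. It follows that
$$\mathbb P(\tau_{\rm coal}>t+t')\le\mathbb P(\tau_{\rm coal}>t)\,\mathbb P(\tau_{\rm coal}>t').$$
This has two consequences. First, the mean is finite, and $\mathbb P(\tau_{\rm coal}>T)\le\kappa$ for a power of two $T$ whose logarithm is polynomial in the input length and $\log(1/\kappa)$. Second,
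$$\mathbb E\tau_{\rm coal}^2\le2\sum_{t,t'\ge0}\mathbb P(\tau_{\rm coal}>t+t')\le2(\mathbb E\tau_{\rm coal})^2.$$

Run the rounds of JFF with this $T$. They reveal every merger up to time $T$. By Appendix B, we obtain in polynomial time a sample within total variation $2\kappa$ of $\tau_{\rm coal}$. The mean of $r=\lceil6/\epsilon^2\rceil$ exact samples has relative error at most $\epsilon$ with probability at least $5/6$. Taking $\kappa=1/(12r)$ completes the proof. ∎

## Appendix B: JFF with finite precision

Call the sequence of flight outputs and single steps the *transcript* of a run. We show that it can be sampled within any total variation (TV) distance $\kappa$, at a cost polynomial in $\log(1/\kappa)$ and the other parameters. Let $\beta$ be a number of precision bits, chosen below.

**Length of a run.** By Lemma 4.1 and Theorem 4.6, the number of rounds and the number of calls per level have geometric tails. Hence there is a bound $K=\mathrm{poly}(n,N,L,\log(1/\kappa))$ such that an exact run makes at most $K$ random choices, except with probability $\kappa/3$. The implementation stops and outputs zero if it exceeds this bound or encounters an undefined operation.

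**Powers of the discount.** The entries of $p_0$ are rationals of polynomial length. In $\rho_\ell$, replace $\gamma^{2^{\ell-1}}$ by a dyadic number in $[0,1]$ within $2^{-\beta}$ of it. The entries of $\rho_\ell$ then have polynomial length too.

Given the two half-labels, this moves the number being rounded by at most $2^{h+L-\beta}$. Points of $\mathbb F$ are at least $\zeta$ apart, so the law of $\mathrm{rd}(y)$ is $(1/\zeta)$-Lipschitz in $y$ for the TV distance. The law of a labeled flight therefore changes by at most $nT2^{h+L-\beta}/\zeta$. The proof of Theorem 4.6 does not use the particular form of $\rho_\ell$, so it applies to the modified kernels.

**Tables.** Compute (2) and (3) in floating point with $\beta$-bit mantissas, clipping probabilities at one. Every nonzero entry is at least the smallest positive entry of $p_0,\rho_1,\dots,\rho_L$ raised to the power $4T$. Exponents of polynomial length thus suffice, and zeros are computed exactly.

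The recursions use only $\oplus$ and sums, products and quotients of nonnegative numbers. On $[0,1]^2$, the operation $\oplus$ is $1$-Lipschitz in each argument and is at least as large as each argument. It therefore at most doubles relative errors. Each level multiplies the existing relative error by at most a constant and adds $O(|\Lambda|^42^{-\beta})$. All entries consequently have relative error at most
$$\xi=2^{O(L)}|\Lambda|^42^{-\beta}.$$

**Random choices.** In this paragraph, "small" means at most $\mathrm{poly}(n)\,\xi$. The quantities $u$, $v$, $U(z)$ and $w=v(2-v)$ have small relative error, and $1-v$ has small absolute error.

- The mixture weights in the proof of Lemma 4.5 are $v/(2-v)$ and $2(1-v)(q_{ij}/v)/(2-v)$, where $q_{ij}=q_\ell(\lambda_i,\lambda_j)\le v$. They have small absolute error.
- Root labels and half-labels are drawn from nonnegative weights that have small relative error.
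- The number $W(z)$ has small relative error. For $v\le1/2$, this holds for each of its two terms. For $v>1/2$, its absolute error is small and $W(z)\ge1/4$.
- Since $w',w''\le W(z)$, the three flag probabilities have small absolute error.

After clipping and normalization, each choice can thus be made with fair random bits within small TV distance of its exact law. Couple the runs until their first disagreement. A polynomial value of $\beta$ makes the total error from the modified kernels at most $\kappa/3$, and the total error from the $K$ choices at most $\kappa/3$. The transcripts then agree except with probability $\kappa$.

**Completion of the proof of Theorem 5.1.** By Lemma 4.4(i) and $t_{\rm end}\le2T$, the exact algorithm has $|\hat Z_i|\le5TH$. Evaluate each coordinate from the implemented transcript to within $\delta/4$, and clip it to $[-5TH,5TH]$.

Choose $\kappa\le(\delta/(40TH))^2$, small enough that also $\kappa K\le1$. The implemented and exact outputs then differ in each coordinate by at most
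$$\delta/4+10TH\sqrt\kappa\le\delta/2$$
in $L^2$. Adding this to the bound of Appendix A gives (5). The expected number of oracle queries increases by at most $\kappa K\le1$. ∎
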